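\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}

\title{Signs of the weights in product-form solutions\\ for multi-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product-form solutions express the waiting time distribution of a multi-server FCFS queue as a weighted sum of exponentials. We study the signs of the weights. For two heterogeneous servers with renewal arrivals and hyperexponential or two-phase service times we determine all signs, and we deduce that, with two servers, completely monotone service times give a completely monotone equilibrium waiting time. With more servers this can fail, even for Poisson arrivals and heterogeneous two-phase hyperexponential servers: for three servers under a particular rule for choosing among idle servers, and for four or more under every rule that depends only on the set of idle servers. It can also fail for identical servers. For every sufficiently large $c$ we construct an $H_2/H_3/c$ queue with a negative weight, which contradicts a statement of Szekli from 1987.
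\end{abstract}

\section{Introduction}

Prompted by the product-form solutions that are available for queues with parallel servers, we ask which signs the coefficients in these solutions can have. Selen, Adan and van Leeuwaarden \cite{SAL} show that an FCFS queue with Poisson arrivals and $c$ heterogeneous two-phase servers has an equilibrium distribution that is a linear combination of $2^c$ product forms, with real roots and real coefficients. The waiting time $W$ then satisfies
\begin{equation}\label{eq:mix}
\PP(W>t)=\sum_{\kb} w_{\kb}\,\e^{-\theta_{\kb}t},\qquad t\ge 0.
\end{equation}
Each exponent solves a scalar equation. The weights, on the other hand, come from a large system of boundary equations, and \cite{SAL} does not address their signs.

Expressions like \eqref{eq:mix} are commonly called mixtures of exponentials. By Bernstein's theorem, the weights are nonnegative (after collecting equal exponents) precisely when $\PP(W>t)$ is \emph{completely monotone}. We use this term also for the random variable itself. A completely monotone waiting time has a decreasing failure rate and is infinitely divisible \cite{Steutel}. Nonnegative weights moreover turn every partial sum of \eqref{eq:mix} into a lower bound.

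Finite sums of exponentials were obtained by de Smit \cite{deSmit} for the $GI/H_m/c$ queue and by Bertsimas \cite{Bertsimas} for mixed generalized Erlang distributions. For heterogeneous phase-type servers, Neuts and Takahashi \cite{NT} identify the dominant term, and Asmussen and M{\o}ller \cite{AM} show that $W$ is of phase type. Boxma, Deng and Zwart \cite{BDZ} analyze two heterogeneous servers, one of which is exponential. Regarding positivity, Keilson \cite{Keilson} proved that in the $M/G/1$ queue a completely monotone service time gives a completely monotone waiting time. The strongest statement that we know of is due to Szekli \cite{Szekli}: in the $GI/G/c$ queue with identical servers, the waiting time density is completely monotone whenever the service time density is.\footnote{We refer to the statement as it is given in the abstract of \cite{Szekli}. We have not had access to its proof.}

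We show that this statement is false for large $c$. For $c=2$ we prove it in a stronger form, which allows the servers to differ.

\subsection{Motivating examples}

\begin{example}[Hyperexponential servers]\label{ex:hyper}
Every server has its own hyperexponential service time distribution. With one server all weights are positive, so one may expect the same for $c$ servers.
\end{example}

\begin{example}[Hypoexponential servers]\label{ex:hypo}
A service at server $i$ is the sum of two exponential phases with rates $\mu_{1,i}$ and $\mu_{2,i}$. With Poisson arrivals this is the running example of \cite{SAL}, restricted to batches of size one. Negative weights already occur with one server, and the question is whether they follow a pattern.
\end{example}

\subsection{Description of the model and the results}\label{sec:model}

Jobs arrive according to a renewal process and are served in order of arrival by $c$ servers, each with its own service time distribution. A job that finds idle servers goes to one of them. The choice may be random, with a distribution that depends only on the set of idle servers. We call this the \emph{assignment rule}. Random assignment and fixed priorities are special cases.

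Our starting point is a formula that expresses each weight as an expectation over the states with idle servers (Theorem~\ref{th:weights}). From it we obtain three results.
\begin{itemize}
\item For two servers with hyperexponential or two-phase service times, the sign of each weight can be read off from the service time transforms, whatever the interarrival distribution and the assignment rule (Theorem~\ref{th:two}). In Example~\ref{ex:hyper} all weights are positive, and in Example~\ref{ex:hypo} the signs are $+,-,-,+$. Complete monotonicity of $W$ extends to any two completely monotone service time distributions (Corollary~\ref{cor:cm}).
\item With Poisson arrivals and heterogeneous two-phase hyperexponential servers, $W$ need not be completely monotone. There are such examples for $c=3$ under a particular assignment rule, and for each $c\ge4$ under every assignment rule (Theorem~\ref{th:het}). They belong to the class of \cite{SAL}.
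\item For every sufficiently large $c$ there is an $H_2/H_3/c$ queue with identical servers in which $W$ is not completely monotone (Theorem~\ref{th:sym}).
\end{itemize}
We do not settle the case of three or more identical servers with Poisson arrivals.

\subsection{Structure of the paper}

Section~\ref{sec:ass} lists the assumptions, and Section~\ref{sec:eq} derives the formula for the weights. Two servers are treated in Section~\ref{sec:two}. The counterexamples with heterogeneous and with identical servers are given in Sections~\ref{sec:het} and~\ref{sec:sym}. Section~\ref{sec:concl} collects the questions that remain.

\section{Modeling assumptions}\label{sec:ass}

The interarrival time $A$ is positive, with finite mean $1/\lambda$ and transform $\beta(\theta)=\E\e^{-\theta A}$. The service time of server $i$ is of phase type, with $m_i$ phases, initial probability vector $\alpha_i$, transient generator $T_i$ and exit vector $\tb_i=-T_i\one$. Its moment generating function, viewed as a rational function, is
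\[
M_i(\eta)=\alpha_i(-T_i-\eta)^{-1}\tb_i .
\]
Here a scalar added to a matrix stands for a multiple of the identity.

\begin{assumption}\label{as:main}
(i) $\lambda<\sum_{i=1}^c 1/M_i'(0)$. (ii) For all $i$ and $y\ge1$, the equation $M_i(\eta)=y$ has $m_i$ distinct real solutions $\eta_{i,1}(y)<\dots<\eta_{i,m_i}(y)$.
\end{assumption}

Part (i) is the stability condition \cite{NT}. Part (ii) implies that $M_i$ has degree $m_i$, so that the representation is minimal, and that the solutions are simple and depend smoothly on $y$. For a solution $\eta_i$ put
\[
u_i=\alpha_i(-T_i-\eta_i)^{-1},\qquad r_i=(-T_i-\eta_i)^{-1}\tb_i .
\]
Then
\begin{equation}\label{eq:ur}
T_ir_i+\tb_i=-\eta_ir_i,\qquad \alpha_ir_i=u_i\tb_i=y,\qquad \eta_iu_i\one=y-1,\qquad u_ir_i=M_i'(\eta_i)\ne0,
\end{equation}
and $u_i,r_i$ are left and right eigenvectors of $T_i+\tb_i\alpha_i/y$ with eigenvalue $-\eta_i$. This matrix is an irreducible generator for $y=1$ and a transient generator for $y>1$. Hence the $\eta_{i,k}(y)$ are bounded, and they are positive except for $\eta_{i,1}(1)=0$.

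Part (ii) holds for every two-phase distribution that is not exponential. Indeed, $M_i$ then has degree two, and $T_i+\tb_i\alpha_i/y$ has positive off-diagonal entries and thus two distinct real eigenvalues.

\medskip\noindent\textbf{Example~\ref{ex:hyper}} (continued)\textbf{.}
We take the rates of each server to be distinct, with positive probabilities. The function $M_i$ increases between its poles, so there is one solution below the smallest rate and one between any two consecutive rates. Thus (ii) holds, and $M_i'>0$ at every solution. In a phase with rate $\mu$, the entry of $r_i$ is $\mu/(\mu-\eta_i)$. With Poisson arrivals and two phases per server, the queue belongs to the class of \cite{SAL}, with upward jumps of size one.

\medskip\noindent\textbf{Example~\ref{ex:hypo}} (continued)\textbf{.}
Now $1/M_i$ is a convex quadratic, so $M_i'(\eta_{i,1})>0>M_i'(\eta_{i,2})$.

\section{Analysis of the equilibrium equations}\label{sec:eq}

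Let a tagged job arrive at time $0$ in equilibrium, and suppress all later arrivals. Let $q(t)$ be the row vector, indexed by the phases of all servers, of the probabilities that at time $t$ the tagged job has entered service and all servers are busy in the given phases. This description by the time since the arrival of the last job to enter service is in the spirit of \cite{Sengupta,AM}.

Write $T=T_1\oplus\dots\oplus T_c$ and $B=\tb_1\alpha_1\oplus\dots\oplus\tb_c\alpha_c$ for the Kronecker sums, so that $B\one=-T\one$. The tagged job enters service at time $t>0$ if its predecessor has entered service, all servers are still busy, and one of them finishes. Therefore
\begin{equation}\label{eq:inner}
q'(t)=q(t)T+\E[q(t+A)]B,
\end{equation}
and $W$ has density $\E[q(t+A)]B\one$ on $(0,\infty)$. The function $q$ is integrable, because $\int_0^\infty q(t)\one\dd t$ is at most the mean service time of the tagged job.

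A \emph{mode} is a vector $\kb=(k_1,\dots,k_c)$ with $1\le k_i\le m_i$. For each mode define
\[
\Delta_{\kb}(\theta)=\theta-\sum_{i=1}^c\eta_{i,k_i}\bigl(1/\beta(\theta)\bigr).
\]
This is an eigenvalue of $C(\theta)=\theta+T+\beta(\theta)B$, with eigenvectors $u=u_1\otimes\dots\otimes u_c$ and $r=r_1\otimes\dots\otimes r_c$. The next lemma is the usual root count (compare \cite{deSmit,SAL}), which we prove by a dimension argument as in \cite{SAL}.

\begin{lemma}\label{lem:roots}
Each $\Delta_{\kb}$ has exactly one positive zero $\theta_{\kb}$, and $\Delta_{\kb}'(\theta_{\kb})>0$. With $u_{\kb}$ the corresponding left eigenvector, the functions $u_{\kb}\e^{-\theta_{\kb}t}$ form a basis of the integrable solutions of \eqref{eq:inner}.
\end{lemma}

\begin{proof}
Let $q$ be an integrable solution with $q(0)=0$. Put $g(s)=\E|q(s+A)|B$, with absolute values taken entrywise, and $\bar q(t)=\int_0^tg(s)\e^{T(t-s)}\dd s$. Then $|q|\le\bar q$, so
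\[
\int_0^\infty\bar q(t)B\one\dd t=\int_0^\infty g(s)\one\dd s\le\int_0^\infty\bar q(t)B\one\,\PP(A\le t)\dd t .
\]
Choose $t_0>0$ with $\PP(A>t_0)>0$. It follows that $\bar qB\one=0$ on $[0,t_0]$. All entries of $\e^{Tt}B\one$ are positive for $t>0$, so $g=0$ almost everywhere on $[0,t_0]$, and $q=0$ there. Shifting time repeatedly gives $q\equiv0$. The space of integrable solutions thus has dimension at most $\prod_im_i$, the number of modes.

For $\kb=(1,\dots,1)$ we have $\Delta_{\kb}(0)=0$ and $\Delta'_{\kb}(0)<0$, by Assumption~\ref{as:main}(i). For the other modes $\Delta_{\kb}(0)<0$. Since $\Delta_{\kb}(\theta)\to\infty$, each mode has a positive zero, and each zero gives a solution $u\e^{-\theta t}$. These solutions are linearly independent, because modes that share a value of $\theta$ have independent eigenvectors. So they form a basis. A second zero would give one more independent solution, and a multiple zero would give the extra solution $\partial_\theta(u\e^{-\theta t})$. Both are impossible.
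\end{proof}

Fix a mode $\kb$ and abbreviate $\theta=\theta_{\kb}$, $y=1/\beta(\theta)>1$ and $\eta_i=\eta_{i,k_i}(y)$, so that $\theta=\sum_i\eta_i$. Let $J_i$ be the phase of server $i$, with $J_i=0$ if it is idle, and set $r_i(0)=1$. Let $R$ be the time until the next arrival. Define
\begin{equation}\label{eq:Omega}
f=\prod_{i=1}^cr_i(J_i),\qquad \Omega_{\kb}=\E\Bigl[\e^{-\theta R}f\sum_{i:J_i=0}\eta_i\Bigr],
\end{equation}
where the expectation refers to the time-stationary queue.

\begin{theorem}\label{th:weights}
Under Assumption~\ref{as:main}, the waiting time distribution is given by \eqref{eq:mix} with
\begin{equation}\label{eq:w}
w_{\kb}=\frac{y(y-1)^{c-1}}{\lambda\,\Delta_{\kb}'(\theta)\prod_{i=1}^c\eta_iM_i'(\eta_i)}\;\Omega_{\kb}.
\end{equation}
In particular, $w_{\kb}$ has the sign of $\Omega_{\kb}\prod_iM_i'(\eta_i)$.
\end{theorem}

\begin{proof}
Consider the linear functional
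\[
\mathcal J(q)=q(0)r-\E\int_0^A\e^{-\theta(A-s)}q(s)Br\dd s,
\]
and apply it to a basis solution $\tilde u\e^{-\tilde\theta t}$. If $\tilde\theta\ne\theta$, the result is $\tilde u(C(\tilde\theta)-C(\theta))r/(\tilde\theta-\theta)=0$. If $\tilde\theta=\theta$, the result is $\tilde uC'(\theta)r$. Differentiating $Cr=\Delta_{\kb}r$ shows that this equals $\Delta_{\kb}'(\theta)\tilde ur$, which vanishes unless $\tilde u=u$. The coefficient of $u\e^{-\theta t}$ in $q$ is therefore
\[
\xi=\frac{\mathcal J(q)}{\Delta_{\kb}'(\theta)\prod_iM_i'(\eta_i)} .
\]
Integrating the density of $W$ and using \eqref{eq:ur} gives $w_{\kb}=\xi\,uB\one/(y\theta)=\xi(y-1)^{c-1}/\prod_i\eta_i$.

It remains to show that $\mathcal J(q)=y\Omega_{\kb}/\lambda$. In the system with suppressed arrivals, let $\chi(t)=\E[f;\text{some server is idle}]$ and $P(t)=\E[f\sum_{i:J_i=0}\eta_i]$, both evaluated at time $t$. When no job waits, a busy server $i$ contributes $-\eta_if$ to the drift of $f$, by \eqref{eq:ur}. States with an idle server are entered with $f$-weighted rate $q(t)Br/y$. Hence $\chi'=-\theta\chi+P+qBr/y$, and so
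\[
y\,\E\chi(A)=\chi(0)+\E\int_0^A\e^{-\theta(A-s)}\bigl(yP(s)+q(s)Br\bigr)\dd s .
\]
A job that finds an idle server multiplies $f$ on average by $\alpha_ir_i=y$, whichever server it takes. By stationarity, $y\,\E\chi(A)=\chi(0)+q(0)r$. We conclude that $\mathcal J(q)=y\,\E\int_0^A\e^{-\theta(A-s)}P(s)\dd s$, which equals $y\Omega_{\kb}/\lambda$ by the Palm inversion formula.
\end{proof}

\begin{remark}[Relation to the product forms]
For Poisson arrivals, the vector of equilibrium probabilities of having all servers busy and $n$ jobs waiting is
\[
\lambda\int_0^\infty q(t)\,\e^{-\lambda t}\frac{(\lambda t)^n}{n!}\dd t=\sum_{\kb}w_{\kb}\,(1-\beta(\theta_{\kb}))\,\beta(\theta_{\kb})^n\,\frac{u_{\kb}}{u_{\kb}\one}.
\]
So for two-phase servers the $w_{\kb}$ are the coefficients of the product forms of \cite{SAL}, when each form is scaled to have total mass one.
\end{remark}

\section{Two servers}\label{sec:two}

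The vector $r_i$ has entries of both signs when $k_i>1$, so the sign of $\Omega_{\kb}$ is not evident. For $c=2$ we find it by comparison with the queue in which one of the servers is missing.

\begin{lemma}\label{lem:two}
Let $c=2$. For every mode, $\E[\e^{-\theta R}r_2(J_2);J_1=0]>0$.
\end{lemma}

\begin{proof}
Let $x=(n,J_1,R)$, where $n$ counts the jobs present that are not at server 2. Regard $x$ as a state of the single-server queue in which server 1 handles these $n$ jobs and all future arrivals. For that queue define
\[
g(x)=\E_x\int_0^\infty\e^{-\eta_2t}\,\e^{-\theta R(t)}\,1\{n(t)=0\}\dd t\in(0,1/\eta_2].
\]
Along the single-server queue, $g$ has drift $\eta_2g-\e^{-\theta R}1\{J_1=0\}$, and its jumps at arrival epochs have mean zero. Let $g^+(x)$ be the mean value of $g$ after one job is added to $x$. Extra work can only shrink the set of times at which a single server is idle, so $g^+\le g$.

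Now follow the bounded process $g(x)r_2(J_2)$ in the stationary two-server queue. We treat a completion at server 2 that is immediately followed by a new service as two successive jumps, with $J_2=0$ in between. Apart from the service starts at server 2, the state $x$ moves as in the single-server queue, and $r_2(J_2)$ has drift $-\eta_2r_2(J_2)1\{J_2\ne0\}$.

Consider a service start at server 2, and let $x$ be the state just after it. The process then has mean value $yg(x)$. Had the job been left to server 1, the mean value would have been $g^+(x)$. This holds both for a job taken from the queue and for a job that has just arrived. Rate conservation \cite{Miyazawa} therefore gives
\[
\E[\e^{-\theta R}r_2(J_2);J_1=0]=\eta_2\,\E[g(x);J_2=0]+\lambda^*\,\E^*[yg(x)-g^+(x)],
\]
where $\lambda^*$ is the rate of service starts at server 2 and $\E^*$ averages over these epochs. The first term is positive, and the second is nonnegative because $y>1$.
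\end{proof}

\begin{theorem}\label{th:two}
Let $c=2$ and let Assumption~\ref{as:main} hold. For every interarrival distribution, assignment rule and mode, $w_{\kb}$ is nonzero and has the sign of $M_1'(\eta_1)M_2'(\eta_2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:Omega},
\[
\Omega_{\kb}=\eta_1\E[\e^{-\theta R}r_2(J_2);J_1=0]+\eta_2\E[\e^{-\theta R}r_1(J_1);J_2=0].
\]
Both terms are positive, by Lemma~\ref{lem:two} and its version with the servers interchanged. Now apply Theorem~\ref{th:weights}.
\end{proof}

For two servers, all weights in Example~\ref{ex:hyper} are thus positive, and in Example~\ref{ex:hypo} the sign of $w_{\kb}$ is $(-1)^{k_1+k_2}$. The first conclusion extends beyond phase-type distributions, for instance to Pareto tails $(1+t)^{-a}$ and to Weibull tails with shape parameter below one.

\begin{corollary}\label{cor:cm}
Consider two servers with completely monotone, possibly different, service time distributions, renewal arrivals and any assignment rule. Let $W_n$ be the waiting time of job $n$, starting from an empty system. If $W_n$ converges in distribution to $W$, then $W$ is completely monotone.
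\end{corollary}

\begin{proof}
We use repeatedly that the completely monotone distributions, with an atom at zero allowed, are closed under weak convergence. Let $n(p)$ be independent of the queue and geometric on $\{1,2,\dots\}$ with mean $1/p$. It suffices to show that $W_{n(p)}$ is completely monotone, and then to let $p\downarrow0$.

First let both servers be hyperexponential. Replace each interarrival time, independently with probability $p$, by a constant $\ell$. For large $\ell$ this queue is stable, and its equilibrium waiting time is completely monotone by Theorem~\ref{th:two}. Charge each job the sum of its two potential service times, and let $\Xi$ be the total charge arriving between two replaced intervals. The work present at the ends of these intervals is dominated by the Lindley recursion $Z\mapsto(Z+\Xi-\ell)^+$. Since $\E\Xi<\infty$, it is zero with a probability that tends to one as $\ell\to\infty$. The equilibrium waiting time therefore converges in distribution to $W_{n(p)}$.

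A general completely monotone service time is an exponential variable divided by an independent random rate. Rounding the rates to finitely many values gives hyperexponential service times that converge almost surely. Service times have densities, so almost surely no completion coincides with an arrival or with another completion. Hence each $W_n$ converges almost surely, and so does $W_{n(p)}$.
\end{proof}

\section{Three or more heterogeneous servers}\label{sec:het}

In this section jobs arrive according to a Poisson process with rate 1, and each server is occasionally held up by a long service. Fix positive numbers $\mu_i$ and $h_i$ such that
\begin{equation}\label{eq:generic}
\sum_{i=1}^ch_i=1<\sum_{i=1}^c\mu_i,\qquad \sum_{i\in S}(\mu_i-h_i)\ne0\quad\text{for all }S\ne\emptyset,
\end{equation}
and let $s_i$ be the sign of $\mu_i-h_i$. For small $\eps>0$, a service at server $i$ is \emph{long} with probability $p_i$, and it is then exponential with rate $\nu_i=\eps h_i(1+s_i\eps)$. Otherwise it is exponential with rate $\mu_i$.

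For $\eta_i=\eps h_i$, the entries of $r_i$ are $1+s_i/\eps$ in the long phase and $1+\eps h_i/(\mu_i-\eps h_i)$ in the other phase. We choose $p_i$ such that $M_i(\eta_i)=1+\eps$, which gives $p_i\sim\eps^2|1-h_i/\mu_i|$. As $1/\beta(\eps)=1+\eps$, the $\eta_i$ define a mode $\kb$ with $\theta_{\kb}=\eps$. The two solutions of $M_i(\eta)=1+\eps$ have product $\mu_i\nu_i\eps/(1+\eps)$, so the other solution is asymptotic to $\eps\mu_i$. By \eqref{eq:generic}, no other mode has exponent $\eps$ when $\eps$ is small. Hence $W$ is not completely monotone if $\Omega_{\kb}<0$.

For a set $S$ of servers, let $Q_S$ be the generator of the queue in which the servers in $S$ are permanently busy and each other server $i$ is exponential with rate $\mu_i$. Call $S$ \emph{stable} if $\sum_{i\notin S}\mu_i>1$, and in that case let $I_i(S)$ be the equilibrium probability that server $i$ is idle. With $h_S=\sum_{i\in S}h_i$, define $v_\emptyset=1$ and, for stable $S\ne\emptyset$,
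\begin{equation}\label{eq:vS}
v_S=\frac1{h_S}\sum_{i\in S}(\mu_i-h_i)\bigl(1-I_i(S\setminus i)\bigr)v_{S\setminus i}.
\end{equation}

\begin{lemma}\label{lem:slow}
As $\eps\downarrow0$, the ratio $\Omega_{\kb}/\eps$ tends to
\[
\Gamma=\sum_{S\text{ stable}}v_S\sum_{i\notin S}h_iI_i(S).
\]
\end{lemma}

\begin{proof}
Restrict the equilibrium distribution to the states in which exactly the servers in $S$ perform a long service, and write this restriction as $\eps^{|S|}\pi_S$. The number of long services in progress increases at rate $O(\eps^2)$ and, when positive, decreases at a rate of order $\eps$. So the masses of the $\pi_S$ are bounded. The equilibrium equations read
\begin{equation}\label{eq:piS}
\pi_S(\eps h_S-Q_S)=\eps\sum_{i\in S}\frac{p_i}{\eps^2}\,\pi_{S\setminus i}\Sigma_i+O(\eps^2),
\end{equation}
with the error measured in $\ell^1$. Here $\Sigma_i$ contains the rates of those transitions of $Q_{S\setminus i}$ at which server $i$ starts a service. Every pointwise limit point of $\pi_S$ is thus a finite invariant measure of $Q_S$. It is zero if $S$ is not stable, and otherwise it is a multiple of the equilibrium distribution of $Q_S$.

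For $S=\emptyset$ the multiple is one. Indeed, only finitely many states have an idle server, and equating throughput and arrival rate gives $\sum_i\mu_i\PP(J_i=0)\to\sum_i\mu_i-1=\sum_i\mu_iI_i(\emptyset)$. In particular $\pi_\emptyset$ converges in $\ell^1$.

For stable $S\neq\emptyset$, the matrix $\eps h_S(\eps h_S-Q_S)^{-1}$ is stochastic, and its rows converge to the equilibrium distribution of $Q_S$. Under $Q_{S\setminus i}$, server $i$ starts services at equilibrium rate $\mu_i(1-I_i(S\setminus i))$. By \eqref{eq:piS} and induction on $|S|$, the measure $\pi_S$ converges in $\ell^1$, and its limiting mass satisfies \eqref{eq:vS} with $|\mu_i-h_i|$ in place of $\mu_i-h_i$. This mass is $v_S\prod_{i\in S}s_i$. Finally, $\eps^{|S|}f\to\prod_{i\in S}s_i$ on the states in question, and $R$ is independent of the state, with $\E\e^{-\eps R}\to1$.
\end{proof}

For three servers we use the following rule, which we call the \emph{switching rule}. When server 3 is idle, the order of preference is $2,3,1$. When it is busy, the order is $1,2$.

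\begin{theorem}\label{th:het}
Let either $c\ge4$ with an arbitrary assignment rule, or $c=3$ with the switching rule. Then there is a stable queue with Poisson arrivals and $c$ heterogeneous two-phase hyperexponential servers whose waiting time is not completely monotone.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slow} it suffices to achieve $\Gamma<0$.

For $c\ge4$ take $h_i=1/c$ for all $i$, $\mu_1=1-(c-3)d$ and $\mu_2=\dots=\mu_c=d$, with $d$ small. Then \eqref{eq:generic} holds, and the stable sets are $\emptyset$ and $\{2\},\dots,\{c\}$. For these sets,
\[
\sum_{i\notin S}\mu_iI_i(S)=(2-|S|)d .
\]
A server $i\ge2$ becomes idle at a rate of at most $d\,\PP(\text{no job waits})$. Its idle periods have a mean that is bounded in $d$, because $c$ arrivals without a departure in between occupy all servers. So all idle probabilities are $O(d)$. The flow out of the state with all servers busy and no job waiting then shows that $\PP(\text{no job waits})=O(d)$. This improves the bound to $I_i(S)=O(d^2)$ for $i\ge2$. Consequently $I_1(S)=(2-|S|)d+O(d^2)$ and $v_{\{i\}}=-1+O(d)$, so that
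\[
\Gamma=\frac{2-(c-1)}{c}\,d+O(d^2)<0 .
\]

For $c=3$ take $\mu_2=\mu_3=h_1=d$ and $h_2=h_3=(1-d)/2$. We let first $\mu_1\to\infty$ and then $d\to0$. Condition \eqref{eq:generic} holds, the stable sets are the subsets of $\{2,3\}$, and the $v_S$ stay bounded. For $S=\emptyset$, the busy indicators of servers 2 and 3 form in the first limit a Markov chain. Its transitions $(0,0)\to(1,0)$ and $(1,0)\to(1,1)$ have rate 1, and each busy server finishes at rate $d$. In state $(0,1)$ all arrivals go to server 1. As $d\to0$, the states $(1,1)$ and $(0,1)$ each get probability $1/2$. Thus $I_2(\emptyset)\to1/2$, $I_3(\emptyset)\to0$ and $v_{\{3\}}\to-1$. Similarly, $I_3(\{2\})\to0$ and $I_2(\{3\})\to1$. Hence $\Gamma\to\frac14-\frac12<0$.
\end{proof}

\section{Identical servers}\label{sec:sym}

We now take $c$ identical servers, with $c$ large, fed by an interrupted Poisson process. Put
\[
\eps=0.88^{\,c},\qquad\gamma=0.87^{\,c},
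\]
and let $b\in\{1,\dots,c-1\}$ and $L\ge c+2$ be parameters, to be chosen later. The source alternates between exponential \emph{bursts} with rate $\omega$ and exponential \emph{pauses} with rate $\gamma$. During a burst, jobs of type $k$ arrive at rate $\lambda_k$. Their service times are exponential with rate $\mu_k$, and we put $r_k=\mu_k/(\mu_k-1)$:
\[
\begin{array}{c|ccc}
k&1&2&3\\\hline
\lambda_k&1/\eps&3(c+1)/\eps&bL\\
\mu_k&2/3&c+1&L\\
r_k&-2&1+1/c&L/(L-1)
\end{array}
\]
In this section subscripts refer to types rather than servers. Jobs of types 1 and 2 are called \emph{large}, and jobs of type 3 \emph{small}. Let $\Lambda_0=\lambda_1+\lambda_2$, $\Lambda=\Lambda_0+\lambda_3$ and $\omega_0=3/(c\eps)$. We define $\omega$ by
\begin{equation}\label{eq:omega}
c+\frac{\omega c}{c+\gamma}=\sum_{k=1}^3\lambda_k(r_k-1)=\omega_0+br_3,
\end{equation}
so that $\omega=\omega_0+O(c)$. A large job is of type 1 with probability $1/(3c+4)$, and the mean of $r_k$ over the large jobs is $y_0=1+\omega_0/\Lambda_0$. Note that $y_0-1\sim c^{-2}$.

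The arrivals form a renewal process with two-phase hyperexponential interarrival times \cite{Kuczura}, and
\[
1/\beta(\theta)=1+\frac1\Lambda\Bigl(\theta+\frac{\omega\theta}{\theta+\gamma}\Bigr).
\]
The types of successive jobs are i.i.d., so this is an $H_2/H_3/c$ queue. It is stable, since a burst brings $O(c)$ work on average. Equation \eqref{eq:omega} says that $M(1)=1/\beta(c)$. Hence the mode $\kb=(2,\dots,2)$ has $\eta_i=1$ and $\theta_{\kb}=c$. The other solutions of $M(\eta)=M(1)$ lie in $(0,2/3)$ and in $(c+1,L)$, so no other mode has exponent $c$. Our aim is to show that $\Omega_{\kb}<0$.

Let $I$ be the number of idle servers and put $F=fI$. From now on the state includes the types of the waiting jobs. Let $H$ be the expected integral of $F$ over a burst, as a function of the state in which the burst begins. Let $\pi$ be the equilibrium distribution at the end of a pause, which is also the time-stationary distribution during pauses. The conditional mean of $\e^{-cR}$ is $\beta(c)$ during a burst and $\beta(c)\gamma/(c+\gamma)$ during a pause. Therefore
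\begin{equation}\label{eq:Phi}
\Omega_{\kb}=\frac{\beta(c)\gamma\omega}{\gamma+\omega}\,\pi(\Phi),\qquad\Phi=H+\frac{F}{c+\gamma}.
\end{equation}

The idea is as follows. When the backlog of a long burst runs out, about a third of the servers hold a job of type 1. The mean of $|f|$ is then roughly $(4/3)^c$, but the signs cancel when $f$ is multiplied by a polynomial in $I$ of low degree. If a new burst begins shortly afterwards, its small jobs occupy $b$ servers and leave $(I-b)^+$ servers idle. The kink at $I=b$ destroys the cancellation.

\subsection{Reduction to a single burst}

We write $O^*(x)$ for a quantity that is bounded in absolute value by $x$ times a fixed polynomial in $c$, uniformly in $b$, $L$ and the state. An event is \emph{negligible} if its probability is $O(\e^{-\delta c^2})$ for a fixed $\delta>0$. All random variables that we restrict to such events are $O^*(2^c)$, so these events contribute $O(1)$ to expectations.

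Let $N$ be the number of large jobs present. Let $Y=2^j$, where $j$ is the number of type 1 jobs among the oldest $\min(N,c)$ large jobs present. Then $|f|\le\e Y$.

\begin{lemma}\label{lem:Y}
Start with an empty system and fix the arrival epochs arbitrarily. At any fixed time, $\E Y\le\e(4/3)^c$ and $\E Y^2\le\e2^c$. The same holds if there are only large jobs.
\end{lemma}

\begin{proof}
Consider a server that serves large jobs without interruption. The type in service is a two-state Markov chain with equilibrium distribution proportional to $(\lambda_1/\mu_1,\lambda_2/\mu_2)$, that is, $(1/3,2/3)$. For $a\in\{2,4\}$ and $k=1,2$ put
\[
\ell_k(s)=1+(a-1)\PP(\text{type 1 at time }s\mid\text{type $k$ at time }0).
\]
Let $\ell_0(s)=\ell_3(s)$ be the same quantity when the server starts with a new large job. Since $1/(3c+4)<1/3$, the function $\ell_0$ increases to $(a+2)/3$.

In the queue, reveal the type of a job when it enters service. Then $\prod_i\ell_{J_i(t)}(t_0-t)$, $t\le t_0$, is a supermartingale. Indeed, a service start does not change its mean, the factor of a server with a large job has zero drift, and the other factors have negative drift. So the jobs in service at time $t_0$ contribute at most $((a+2)/3)^c$ to $\E Y$ (for $a=2$) or $\E Y^2$ (for $a=4$). The types of the waiting jobs are still i.i.d., and they contribute a factor of at most $(1+3/(3c+4))^c\le\e$.
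\end{proof}

We generate the completions of large jobs by giving each server a Poisson \emph{clock} with rate $\mu_2$. At a ring, a job of type 2 leaves, and a job of type 1 leaves with probability $\mu_1/\mu_2$. Put
\[
\kappa=\frac1{\Lambda_0+\omega_0}\sim\frac{\eps}{3c},\qquad\phi_b(i)=\sum_{l=1}^{i}(l-b)^+ .
\]

\begin{lemma}\label{lem:H}
In every state $H=O^*(\eps Y)$, and $H=O^*(\eps^2Y)$ if $N\ge c$. If $L$ is sufficiently large, depending on $c$, then in all states with $N<c$ and no small jobs,
\[
H=\kappa f\phi_b(I)+O^*(\eps^2Y).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the length of the burst and $D$ the number of rings during it. Whenever $F\ne0$, fewer than $c+D$ large jobs have been present since the burst began. Hence $|F|\le c\,\e\,YY'2^D$ throughout the burst. Here $Y$ refers to the initial state, and $\log_2Y'$ counts the type 1 jobs among the next $c$ large arrivals. The variable $Y'$ is independent of $(\tau,D)$ and has mean at most $\e$. Given $\tau$, the variable $D$ is Poisson with mean $c\mu_2\tau$, so
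\[
\E[\tau2^D]=O^*(\eps),\qquad\E[\tau2^D;D\ge1]=O^*(\eps^2).
\]
This proves the first claim. It also proves the second, because $F$ remains zero if $N\ge c$ and $D=0$.

For the third claim, condition on $D=0$, on $\tau$ and on the large arrivals, and let $L\to\infty$. Consider an interval between large arrivals on which $l=c-N\ge1$. Once all large jobs are in service, the small jobs form an $M/M/l$ queue with offered load $b$, sped up by a factor $L$. If $l>b$, the number of small jobs at the start of the interval is tight, by induction over the intervals. The new large job then enters service after a vanishing time, and the time average of $I$ tends to $l-b$. If $l\le b$, then $I=0$ as long as a large job waits. Afterwards $I$ is dominated by its value in the $M/M/l$ queue started empty, whose time average tends to zero. In both cases the limit is $(l-b)^+$.

Further, $r_3\to1$, and each large arrival multiplies $f$ by an independent factor with mean $y_0$. With $\omega'=\omega+c\mu_2$, the expected time on the event $D=0$ during which exactly $j\le c$ large jobs have arrived is
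\[
\frac{\omega}{\omega'}\,\frac{\Lambda_0^j}{(\Lambda_0+\omega')^{j+1}}=\kappa y_0^{-j}\bigl(1+O^*(\eps)\bigr).
\]
The contribution of $D=0$ to $H$ thus tends to $\kappa f\sum_{j\ge0}(I-j-b)^++O^*(\eps^2Y)$. There are finitely many initial states and values of $b$, so for large $L$ it is within $\eps^2$ of its limit in all cases.
\end{proof}

We fix such an $L$. Let one burst arrive at an empty system, with no arrivals afterwards, and let $X_t$ be the state $t$ time units after the end of this burst.

\begin{lemma}\label{lem:single}
Outside a negligible event, $X_t$ is empty for $t\ge c^3$. Moreover,
\[
\pi(\Phi)=\gamma\int_0^{c^3}\E\Phi(X_t)\dd t+O^*\bigl(1+\gamma^2(4/3)^c\bigr).
\]
\end{lemma}

\begin{proof}
Start the queue empty. Let $\Xi_n$ be the work brought by burst $n$, and $V_n$ the length of the pause that follows it. For $s=1/(4c)$,
\[
\E\e^{s\Xi_n}=\Bigl(1-\frac1\omega\sum_{k=1}^3\frac{\lambda_ks}{\mu_k-s}\Bigr)^{-1}=\frac85+o(1)\le2 .
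\]
The work at the end of burst $n$ is at most $Z_n$, where $Z_1=\Xi_1$ and $Z_{n+1}=(Z_n-V_n)^++\Xi_{n+1}$. From $\E\e^{sZ_{n+1}}\le2(1+4c\gamma\,\E\e^{sZ_n})$ we obtain $\E\e^{sZ_n}\le4$ for all $n$. So the event $Z_n>c^3$ is negligible, uniformly in $n$. This gives the first claim.

Compare the state at the end of pause $n$ with the state that results if the system is emptied just before burst $n$. If $Z_{n-1},Z_n\le c^3$, the two states agree unless both $V_{n-1}$ and $V_n$ are at most $c^3$. The latter event has probability $O^*(\gamma^2)$ and does not depend on the types or the service times. Since $\Phi=O^*(Y)$, Lemma~\ref{lem:Y} bounds its contribution by $O^*(\gamma^2(4/3)^c)$. Letting $n\to\infty$ yields
\[
\pi(\Phi)=\int_0^\infty\gamma\e^{-\gamma t}\,\E\Phi(X_t)\dd t+O^*\bigl(1+\gamma^2(4/3)^c\bigr).
\]
For $t>c^3$ we have $\E\Phi(X_t)=O^*(1)$. For $t\le c^3$ we use $\e^{-\gamma t}=1+O^*(\gamma)$ and Lemma~\ref{lem:Y}.
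\end{proof}

\subsection{Cancellation during a pause}

Suppose that all servers are busy, with jobs of types $j_1,\dots,j_c$, and that there are no arrivals. Suppose also that at least $n$ jobs wait with probability $p^n$, and that their types are i.i.d.\ with distribution $\alpha$. Let $\sigma$ be the first time at which a server is idle. With $\mu$ and $r$ the column vectors of the $\mu_k$ and $r_k$, let $v_j(s)$ be row $j$ of $\exp(s(p\mu\alpha-\operatorname{diag}\mu))$, and put
\[
\varphi_j(s,t,z)=\sum_kv_{jk}(s)\bigl(r_k\e^{-\mu_kt}+z(1-\e^{-\mu_kt})\bigr).
\]

\begin{lemma}\label{lem:drain}
At time $\sigma+t$,
\begin{equation}\label{eq:drain}
\E[fz^I]=z\sum_{i=1}^c\int_0^\infty(1-p)\,v_{j_i}(s)\mu\prod_{l\ne i}\varphi_{j_l}(s,t,z)\dd s .
\end{equation}
If $|p\,\alpha r-1|\le(1-p)/c$, then at this time $\E F=O^*(\prod_i|r_{j_i}|)$, uniformly in $t$.
\end{lemma}

\begin{proof}
Toss an independent coin with success probability $p$ at each completion, to decide whether another job is available. The first failure occurs at time $\sigma$. Until then the servers evolve independently, and $v_{jk}(s)$ is the probability that a server has had no failure by time $s$ and holds a job of type $k$. After $\sigma$ each server only finishes its job. This gives \eqref{eq:drain}. Note that $\int_0^\infty(1-p)v_j(s)\mu\dd s=1$.

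The identity $\mu_k(r_k-1)=r_k$ gives
\begin{equation}\label{eq:vr}
(v_jr)'=-v_jr+(p\,\alpha r-1)v_j\mu,
\end{equation}
and hence $|v_j(s)r|\le|r_j|+1/c$. Let $\iota_j(s,t)=\sum_kv_{jk}(s)(1-\e^{-\mu_kt})$, which lies in $[0,1]$ and increases with $t$. The same identity gives $\partial_t\varphi_j=-\varphi_j+\iota_j$ for $z=1$. Consequently
\begin{equation}\label{eq:phi}
\varphi_j(s,t,z)=\e^{-t}v_j(s)r+\int_0^t\e^{-(t-t')}\iota_j(s,t')\dd t'+(z-1)\iota_j(s,t).
\end{equation}
For complex $z$ with $|z-1|\le1/c$ we find $|\varphi_j|\le|r_j|(1+2/c)$, using $|r_j|\ge1$. So \eqref{eq:drain} is $O^*(\prod_i|r_{j_i}|)$ on this disc. Cauchy's estimate gives the same bound for its derivative at $z=1$, which is $\E F$.
\end{proof}

\begin{lemma}\label{lem:F}
$\int_0^{c^3}\E F(X_t)\dd t=O^*(1)$.
\end{lemma}

\begin{proof}
Extend the arrival stream of the burst indefinitely, and let $\log_2Y^*$ count the type 1 jobs among its first $2c$ large jobs. Then $\E Y^*\le\e$. If the burst contains fewer than $2c$ large jobs, then $|F|\le c\,\e Y^*$ at all times, so such bursts contribute $O^*(1)$.

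Call any other burst \emph{bad} if $N\le c$ at some time between the arrival of large job $2c$ and the end of the burst. This requires, for some $m\ge2c$, at least $m-c$ rings before large arrival $m+1$. Since $c\mu_2/\Lambda_0\le c\eps$, the probability of a bad burst is at most $\sum_{m\ge2c}4^m(c\eps)^{m-c}$, which is negligible.

Let $\mathcal E$ be the event that the burst contains large job $2c$ and that all servers are busy just after this job enters service. On $\mathcal E$, define a modified system by making all later jobs of the burst available from that moment. Under FCFS these later jobs affect neither $\mathcal E$ nor the types then in service. Their number is geometric with $p=\Lambda/(\Lambda+\omega)$, and their types are i.i.d. By \eqref{eq:omega},
\[
\frac{p\,\alpha r-1}{1-p}=\frac{\omega_0+br_3-\omega}{\omega}=O^*(\eps).
\]
So Lemma~\ref{lem:drain} applies, with $\prod_i|r_{j_i}|\le\e Y^*$. In the modified system, the integral of $F$ over $[\sigma,\sigma+c^3]$ therefore has expectation $O^*(1)$ on $\mathcal E$.

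If the burst has at least $2c$ large jobs and is not bad, then $\mathcal E$ occurs and both systems start the same services at the same times. Moreover, $\sigma$ falls after the end of the burst, and $F=0$ in between. Outside a negligible event the system is empty $c^3$ time units after the burst, and from then on $F=c$. The two integrals of $F$ then differ by at most $c^4$.
\end{proof}

\subsection{The start of the next burst}

To evaluate the contribution of $H$ we replace the burst by a batch. Let $X_t^0$ be the state at time $t$ when only large jobs arrive, all at time $0$ in an empty system, and there are at least $n$ of them with probability $p_0^n$, where $p_0=1/y_0=\Lambda_0/(\Lambda_0+\omega_0)$. This process does not depend on $b$ or $L$. For $i=1,\dots,c$ and all integers $b\ge0$ define
\[
G_i=\int_0^{c^3}\E\bigl[f(X_t^0);I(X_t^0)=i\bigr]\dd t,\qquad K(b)=\sum_{i=1}^cG_i\,\phi_b(i).
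\]

\begin{lemma}\label{lem:batch}
$\int_0^{c^3}\E H(X_t)\dd t=\kappa K(b)+O^*(\eps^{3/2}2^{c/2})$.
\end{lemma}

\begin{proof}
The number $n$ of large jobs in the burst is geometric with parameter $\Lambda_0/(\Lambda_0+\omega)$. Since $\omega/\omega_0=1+O^*(\eps)$, we can couple the batch and the burst so that they contain the same large jobs, except with probability $O^*(\eps)$. Let $\tau$ be the length of the burst and $U$ the total work of its small jobs. The batch arises by moving all arrivals to the end of the burst and giving the small jobs length zero.

Under FCFS, a job starts at the maximum of its arrival time and the $c$-th largest departure time of the earlier jobs. By induction, corresponding departure times in the two systems differ by at most $\tau+U$. Further, if $N<c$ and small jobs are present, then one of them is in service, so this happens for a total time of at most $U$.

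Call $t\in[0,c^3]$ \emph{regular} if $X_t$ and $X_t^0$ contain the same large jobs and, in case $N<c$, no small jobs. The irregular times have expected Lebesgue measure at most
\[
\E[2n(\tau+U)+U]+O^*(\eps)=O^*(\eps),
\]
because $n$ and $U$ are independent given $\tau$, with means $\Lambda_0\tau$ and $b\tau$.

Now apply Lemma~\ref{lem:H} to the difference $H(X_t)-\kappa f(X_t^0)\phi_b(I(X_t^0))$. At regular times it is $O^*(\eps^2Y(X_t))$, and at all times it is $O^*(\eps Y(X_t)+\eps Y(X_t^0))$. By Lemma~\ref{lem:Y} and the Cauchy--Schwarz inequality, its expected integral is $O^*(\eps^2(4/3)^c+\eps^{3/2}2^{c/2})$. The second term dominates.
\end{proof}

\begin{lemma}\label{lem:K}
There is a constant $C_0$ such that, for all large $c$, we have $K(b)\le-c^{-C_0}(4/3)^c$ for some $b\in\{1,\dots,c-1\}$.
\end{lemma}

\begin{proof}
Let $G(z)=\sum_iG_iz^i$, with $|z|\le1+1/c$. Batches with fewer than $c$ jobs contribute $O^*(1)$. For the other batches we use \eqref{eq:drain} with $p=p_0$, averaged over the i.i.d.\ initial types. As in Lemma~\ref{lem:single}, the batch is finished by time $c^3$ outside a negligible event, so shifting the integration interval by $\sigma$ costs $O^*(1)$. This gives
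\begin{equation}\label{eq:G}
G(z)=O^*(1)+c\,p_0^c\,z\int_0^{c^3}\!\!\int_0^\infty(1-p_0)\,v(s)\mu\;\varphi(s,t,z)^{c-1}\dd s\dd t,
\end{equation}
where $v$, $\varphi$ and $\iota$ denote the averages of $v_j$, $\varphi_j$ and $\iota_j$. Since $p_0y_0=1$, equation \eqref{eq:vr} gives $v(s)r=y_0\e^{-s}$.

For $|z-1|\le1/c$, equation \eqref{eq:phi} shows that $|\varphi|\le y_0+1/c$, and so $G(z)=O^*(1)$. By Cauchy's estimate the first three derivatives of $G$ at $z=1$ are $O^*(1)$ as well. Hence
\begin{equation}\label{eq:small}
K(0)=\sum_iG_i\binom{i+1}2=O^*(1),\qquad\sum_{b=0}^{c-1}K(b)=\sum_iG_i\binom{i+2}3=O^*(1).
\end{equation}

For $z=-1$, equation \eqref{eq:phi} gives $\varphi\le y_0\e^{-s-t}-(1+\e^{-t})\iota(s,t)$. The region where $\varphi\ge0$ therefore contributes $O^*(1)$ to \eqref{eq:G}, and on the remaining region the integrand has constant sign. Consider the rectangle
\[
\log c\le s\le\log c+1,\qquad \frac{\log c}{c}\le t\le\frac{2\log c}{c}.
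\]
There $v(s)\one\ge1-(1-p_0)\mu_2s=1-O(c^{-1}\log c)$, so that $v(s)\mu\ge1/2$. Since $v(s)r>0$, the type 2 entry of $v(s)$ is at least $2v(s)\one/(3+1/c)$. Also $\e^{-\mu_2t}\le1/c$. Together these bounds give $\iota\ge2/3-O(c^{-1}\log c)$ and
\[
\varphi(s,t,-1)\le-\tfrac43+O(c^{-1}\log c).
\]
As $p_0^c\to1$ and $1-p_0\sim c^{-2}$, we conclude that $|G(-1)|\ge c^{-O(1)}(4/3)^c$. A bound of the same form holds for $\max_i|G_i|$.

Finally, $K(b)=0$ for $b\ge c$, and
\[
G_i=K(i-1)-3K(i)+3K(i+1)-K(i+2).
\]
So $\max_b|K(b)|\ge c^{-O(1)}(4/3)^c$. By \eqref{eq:small}, this maximum is not attained at $b=0$, and the numbers $K(1),\dots,K(c-1)$ add up to $O^*(1)$. One of them is therefore at most $-c^{-O(1)}(4/3)^c$.
\end{proof}

\begin{theorem}\label{th:sym}
For every sufficiently large $c$ there is a stable $H_2/H_3/c$ queue with identical servers in which the coefficient of $\e^{-ct}$ in $\PP(W>t)$ is negative. Its interarrival and service times are completely monotone, but neither the tail nor the density of its waiting time is.
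\end{theorem}

\begin{proof}
Choose $b$ as in Lemma~\ref{lem:K} and $L$ as in Lemma~\ref{lem:H}. Lemmas~\ref{lem:single}, \ref{lem:F} and~\ref{lem:batch} give
\[
\pi(\Phi)=\gamma\kappa K(b)+O^*\bigl(1+\gamma^2(4/3)^c+\gamma\eps^{3/2}2^{c/2}\bigr).
\]
Since $0.87\cdot0.88\cdot\frac43=1.0208$, the first term is at most $-c^{-O(1)}\,1.0208^{\,c}$. Since $0.87^2\cdot\frac43=1.0092$ and $0.87\cdot0.88^{3/2}\sqrt2<1.016$, the error is $O^*(1.016^{\,c})$. So $\pi(\Phi)<0$ for large $c$. By \eqref{eq:Phi} and Theorem~\ref{th:weights}, the mode $(2,\dots,2)$ has a negative weight, and it is the only mode with exponent $c$. The last assertion follows from Bernstein's theorem and the uniqueness of Laplace transforms.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have expressed the weights of the waiting time distribution as expectations over the states with idle servers, and used this expression to study their signs. With two servers, complete monotonicity passes from the service times to the waiting time, for all renewal arrival processes and all assignment rules. In this generality, two is the largest number of servers for which it does. Taking the servers identical does not restore the property when $c$ is large.

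Several questions remain. Theorem~\ref{th:sym} does not identify the smallest number of identical servers that admits a negative weight; we only know that it is at least three. Its proof relies on bursty arrivals, and we do not know whether the waiting time in the $M/H_m/c$ queue is always completely monotone, even for $m=2$. The case of three heterogeneous servers with random assignment or fixed priorities is also unresolved. Finally, our counterexamples concern a single term of \eqref{eq:mix} and use extreme parameters. They leave open whether a weaker property, such as a decreasing failure rate, holds for any number of servers.

\end{document}
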